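# PHASE VOLUME AND THE PROBABILITIES OF A NEARLY ELASTIC DIE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The entropy concentration theorem of Jaynes (1979) counts possibilities. To turn the count into a prediction, one must supply the constraints and suppose that nothing else favors one outcome over another. For the dice of R. Wolf, Jaynes supplied two constraints by physical intuition, found that they nearly accounted for the data, and maintained that statistical mechanics governs dice as well as molecules.

This leaves the main physical question unanswered. Does a bouncing die, following its equations of motion, select its final face by maximizing an entropy? If so, which entropy, and how do the Lagrange multipliers depend on the shape and loading?

The rigorous theories of coin tossing (Keller, 1986; Diaconis, Holmes and Montgomery, 2007) stop the coin before it bounces. For unsymmetrical objects that do bounce, there are Gibbs distributions with a fitted temperature (Riemer, Stoyan and Obreschkow, 2014) and simplified Markov models (Pender and Uhrin, 2014). Closest in spirit to our answer is the heuristic microcanonical treatment of a thick coin by Hernández-Navarro and Piñero (2022). Shen (2009) mentions the calculation of an unsymmetrical die's probabilities from mechanics as a difficult and presumably unsolved problem.

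We solve it here in the nearly elastic limit. The die may be any convex rigid body, other than a ball, whose surface is real-analytic and positively curved, and it may be loaded in any way. It receives impulses only at its point of contact. The roughness of the table is modeled by random elastic deflections, which may be arbitrarily small, and also rare, provided their frequency is large compared with the fractional energy loss per bounce. We prove that the face probabilities converge to an explicit product of ratios of phase volumes. The limit has no adjustable constant, and is the same for all such tables and all sufficiently energetic throws having a probability density. No ergodic hypothesis is made; the ergodicity we need is proved.

The idea that capture probabilities are ratios of phase fluxes is due to Lifshitz, Slutskin and Nabutovskii (1961) and Arnold (1963). It has been justified for one fast degree of freedom (Neishtadt, 2017) and for certain two-frequency systems (Neishtadt and Okunev, 2021). Freidlin and Hu (2012) treat nearly elastic point particles in one and two dimensions. Averaging over a general ergodic motion goes back to Anosov (1960), but his theorem does not cover the splitting of an energy surface. As a second result we prove the flux formula for smooth deterministic systems with friction, in any number of degrees of freedom, when the undamped motion is ergodic.

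For a nearly cubical die with the two imperfections Jaynes considered, our law reduces in first order to the distribution he proposed, and it determines his multipliers.

## 2. PHASE VOLUME THEOREM

Take the mass and the acceleration of gravity to be 1, and let $e_3$ point upward. The die has orientation $R\in SO(3)$, velocity $p$, angular velocity $\omega$, positive definite inertia tensor $I$, and angular momentum $L=I\omega$. Its center of gravity is an interior point, and $r=r(R)$ is the vector from there to the lowest point. Between impacts it moves freely under gravity.

The material point at $r$ has velocity $w=p+\omega\times r$. An impulse $J$ applied there leaves $M=L-r\times p$ unchanged, and changes $w$ by

$$GJ=J+\big(I^{-1}(r\times J)\big)\times r .\tag{1}$$

The matrix $G$ is symmetric and $G\ge1$. The kinetic energy is a function of $(R,M)$ plus $\frac12\|w\|^2$, where $\|w\|^2=w\cdot G^{-1}w$. Decompose

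$$w=\sigma+vn,\qquad \sigma\ \text{horizontal},\qquad n=Ge_3/\sqrt{G_{33}} ,$$

so that $\|w\|^2=\|\sigma\|^2+v^2$. A vertical impulse changes only $v$.

An impact leaves $R$ and $M$ fixed and has two stages.

(a) *Restitution.* The pair $(v,\sigma)$ becomes $(-\gamma v,\gamma'\sigma)$, where $0<\gamma,\gamma'\le1$. For $\gamma'=1$ this is Newton's law of impact. We measure the loss by $\varepsilon=(\gamma\gamma')^{-2}-1$, assumed positive.

(b) *Roughness.* With probability $\eta\in(0,1]$, the resulting $w$ is deflected to a random point $w'$ of the hemisphere $\{\|w'\|=\|w\|,\ w_3'>0\}$, according to a fixed transition law $S$.

The law $S$ may depend measurably on $R$, $M$ and $\|w\|$, but not on position along the table. It must preserve the cosine distribution (density proportional to $v$) on each hemisphere. It must also have an absolutely continuous component whose density is positive on some open neighborhood of the diagonal $w'=w$, however narrow. The first condition is the usual expression of Liouville's theorem for a rough wall (Cook and Feres, 2012; Rudzis, 2022). The second says that the table is not perfectly smooth.

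Let $x\in S^2$ be the downward direction seen from the die, and $h(x)=-r_3$ the height of the center of gravity at contact. A *well* at level $E$ is a connected component $c$ of $\{h<E\}$. We assign it the volume

$$W(E,c)=\int_c (E-h)^{7/2}\Big[1+(x\times\nabla h)\cdot I^{-1}(x\times\nabla h)\Big]^{1/2}dx ,\tag{2}$$

with $I$ referred to axes in the die. Up to a constant, this is the invariant measure of the states in which the die leaves the table with $x\in c$ and energy below $E$.

Fix a well $c_0$ at level $E_0$. The die is *captured* in it if it ever leaves the table with $x\in c_0$ and energy below $E_0$. It can then never escape. For $E\ge E_0$, let $c(E)$ be the well at level $E$ containing $c_0$, and put $W(E)=W(E,c(E))$. This function jumps at the finitely many levels where $c(E)$ merges with other wells, and $W(E+)$ is then the sum of the merging volumes.

**Phase Volume Theorem.** *Let the die be convex, with a real-analytic surface of positive curvature, and not a ball. Let its state at release have any fixed probability density, with energy greater than $\max h$. Under the impact law (a), (b), as $\varepsilon/\eta\to0$ the probability of capture in $c_0$ tends to*

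$$P=\prod_{E\ge E_0}\frac{W(E)}{W(E+)} .\tag{3}$$

The proof is given in the Appendix. The theorem covers a fixed roughness with $\varepsilon\to0$, and also a roughness that vanishes more slowly than the loss. A homogeneous ball is a real exception, since it keeps its spin about the vertical forever.

If we choose a small well around each stable resting position, the numbers (3) add up to one. Thus with probability tending to one the result is decided while the die is still bouncing, and no law for its final sliding is needed.

Equation (3) is a maximum entropy rule. Suppose a well of volume $W$ divides into wells of volumes $W_j$. A distribution of states giving them weights $q_j$ has entropy at most

$$-\sum_j q_j\log(q_j/W_j)\le\log W ,\tag{4}$$

with equality in (4) only for $q_j=W_j/W$. The theorem says that the dynamics makes exactly this allocation at every barrier.

Another form of (3) will be useful. Let $\beta=W'/W$ be the inverse temperature of the well, defined between the jumps. For any $E_1>\max h$,

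$$\log P=\log W(E_0)-\log W(E_1)+\int_{E_0}^{E_1}\beta\,dE .\tag{5}$$

The same law holds without random forces when the undamped motion is itself ergodic. Consider a smooth mechanical system on a connected Riemannian manifold of any dimension, with energy $\mathcal E=\frac12|p|^2+h(x)$. Suppose the sets $\{h\le E\}$ are compact and $h$ has finitely many critical values. Add a smooth friction force $\varepsilon f(x,p)$ that never increases the energy and has $b=-\operatorname{div}_pf>0$. Call the set of states of energy $E$ lying over one well a *shell*, and replace (2) by

$$W(E,c)=\int_{x\in c,\ \mathcal E<E}b\,dx\,dp .\tag{6}$$

**Deterministic Capture Theorem.** *Suppose that for almost every $E$ the undamped flow is ergodic on each shell. Let the initial state have any fixed density, with energy above all critical values of $h$ and above $E_0$. Then as $\varepsilon\to0$ the probability of entering $\{x\in c_0,\ \mathcal E<E_0\}$ tends to (3).*

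For friction proportional to momentum, $b$ is constant and (6) is proportional to Boltzmann's phase volume.

## 3. EXAMPLES: PREDICTION OF FREQUENCIES

Consider first a homogeneous coin of radius $\sin\alpha$ and half-thickness $\cos\alpha$, slightly rounded so that

$$h=\sin\alpha\,(x_1^2+x_2^2+a^2)^{1/2}+\cos\alpha\,(x_3^2+a^2)^{1/2}.$$

This body is a Minkowski sum of two ellipsoids, so the theorem applies. For small $a$ there are three wells (heads, tails and edge), which merge at a single level. As $a\to0$, the value (3) for the edge tends to

$$\frac{\int_\alpha^{\pi/2}g(\theta-\alpha)\sin\theta\,d\theta}{\int_0^{\pi/2}g(\theta-\alpha)\sin\theta\,d\theta},\qquad g(t)=(1-\cos t)^{7/2}\Big(1+\frac{\sin^2t}{I_\perp}\Big)^{1/2},\tag{7}$$

where $I_\perp=\frac14\sin^2\alpha+\frac13\cos^2\alpha$.

By continuity, some rounded coin has all three limiting probabilities equal to $1/3$. Diaconis and Keller (1989) pointed out that fairness obtained by continuity may depend on the conditions of the throw. In our limit, one shape is fair for all admissible tables and throws at once. Numerical quadrature of (7) puts its thickness at about $0.75$ of its diameter. The familiar solid-angle argument, which ignores bouncing, gives $0.35$.

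Next take the rounded cube $h_0(x)=\sum_j(x_j^2+a^2)^{1/2}$, with $a>0$ fixed. Stretch it by factors $1+\alpha_j$ along its axes, give it the inertia tensor of the stretched homogeneous body, and displace its center of gravity by a vector $d$. Let $\delta=|d|+\max|\alpha_j|$. Let face $i$ have outward normal $n_i$, lying along axis $j(i)$.

**Corollary.** *There are constants $\beta_1,\beta_2$, depending only on $a$, such that the limiting probability that face $i$ ends uppermost is*

$$P_i=Z^{-1}\exp\big(-\beta_1\,d\cdot n_i-\beta_2\,\alpha_{j(i)}+O(\delta^2)\big),\tag{8}$$

*where $Z$ is a normalizing constant.*

The constants are logarithmic derivatives of (2). As $a\to0$ they tend to

$$\beta_1=\Big\langle\frac{7x_3}{2(\sqrt2-h)}+\frac{3(hx_3-1)}{11-3h^2}\Big\rangle,\qquad
\beta_2=\Big\langle\frac{7(x_3-x_1)}{2(\sqrt2-h)}+\frac{9(x_3^2-x_1^2)}{2(11-3h^2)}\Big\rangle .\tag{9}$$

Here $h=x_1+x_2+x_3$. The average is over the part of the sphere where $0\le x_1,x_2\le x_3$ and $h<\sqrt2$, with weight $(\sqrt2-h)^{7/2}(11-3h^2)^{1/2}$. Quadrature gives

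$$\beta_1\approx13.5,\qquad\beta_2\approx12.9 ,\tag{10}$$

the unit of length being half the edge.

With face $i$ up, the center of gravity of the sharp cube is at height $1+\alpha_{j(i)}+d\cdot n_i$. Since $\beta_1$ and $\beta_2$ nearly agree, (8) is close to a Gibbs distribution in the resting height, the form that Riemer, Stoyan and Obreschkow fitted to their experiments.

## 4. HYPOTHESIS TESTING: WOLF'S DIE AGAIN

Jaynes attributed the bias of Wolf's white die to the excavation of the spots and to an excess length of the 3–4 axis. He represented these by constraints on the means of

$$f_1(i)=i-3.5,\qquad f_2(i)=\begin{cases}+1,&i=1,2,5,6,\\-2,&i=3,4.\end{cases}$$

We can now derive this choice. Let each spot shift the center of gravity a distance $\mu$ away from its own face, and neglect its other effects. Opposite faces carry seven spots in all, so $d\cdot n_i=-2\mu f_1(i)$. If the 3–4 axis is too long by a fraction $\alpha$, then (8) becomes

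$$P_i\propto\exp\big(-\lambda_1f_1(i)-\lambda_2f_2(i)+O(\delta^2)\big),\qquad \lambda_1=-2\beta_1\mu,\quad\lambda_2=-\tfrac13\beta_2\alpha .\tag{11}$$

To first order this is his maximum entropy distribution.

The relative entropy between $(P_i)$ and that distribution is $O(\delta^4)$. For $N$ independent throws with probabilities $P_i$, the two laws of the entire record therefore differ in total variation by $O(\sqrt N\delta^2)$, by Pinsker's inequality. Hence, if $N\to\infty$ with $N\delta^4\to0$, his statistic $2N\Delta H$ has the limiting Chi-squared distribution with three degrees of freedom that he used. The imperfections themselves become detectable much earlier, at $N$ of order $\delta^{-2}$.

The multipliers also become measurements. Wolf's averages, $\bar f_1=0.0983$ and $\bar f_2=0.1393$, give $\lambda_1=-0.0317$ and $\lambda_2=-0.0718$. From (10) and (11),

$$\mu\approx0.0012,\qquad\alpha\approx0.017 .\tag{12}$$

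A nearly elastic die with Wolf's bias would thus be about 1.7 percent too long in the 3–4 direction. Each spot would remove about 0.12 percent of its mass, as does a hemispherical pit whose diameter is one sixth of the edge. These figures only illustrate the method: real dice lose much of their energy at each bounce, and we have no bound on the error at a given $\varepsilon$.

## 5. CONCLUSION

The concentration theorem discounts distributions of low entropy because few sequences of results realize them. For a nearly elastic die on a rough table, we have found a dynamical reason that applies to a single throw. At each barrier, the allocation of maximum entropy is the only one compatible with the mixing produced by the impacts and the rate at which phase volume contracts.

The details of the throw, the roughness and the loss all disappear in the limit. Only the shape and mass distribution remain, through the integral (2). Finding a rate of convergence, and replacing the random deflections by a fixed uneven table, remain open.

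## APPENDIX

We write $\mathcal E$ for the energy of a state and $\phi$ for an arbitrary function in $C_c^\infty(\mathbb R)$. Inside phase integrals, $\phi$ and $\phi'$ are evaluated at $\mathcal E$. For $E<E_0$ put $c(E)=c_0\cap\{h<E\}$. Identities between measurable functions hold almost everywhere.

Let $u_\varepsilon$ be the probability of eventual capture, as a function of the starting state. Energy never increases, and at a noncritical level different wells have disjoint closures. Hence

$$u_\varepsilon=1\ \text{ if }x\in c_0,\ \mathcal E<E_0;\qquad u_\varepsilon=0\ \text{ if }x\notin c(\mathcal E).\tag{A1}$$

Since $0\le u_\varepsilon\le1$, every sequence has a weak-\* convergent subsequence in $L^\infty$, and its limit $u$ inherits (A1). The capture probability is the integral of $u_\varepsilon$ against a fixed density. So it suffices to identify $u$.

### The balance of flux

In both theorems the phase measure has the form $d\nu=dx\,d\nu_x$, and $W$ is the $b\,\nu$-measure of a well up to a constant factor, with $b=1$ for the die. In both we shall have a function $\ell$, the rate of energy loss, satisfying

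$$\int(b\phi+\ell\phi')\,d\nu_x=0\qquad\text{for every }x\text{ and }\phi.\tag{A2}$$

**Lemma 1.** *Suppose a bounded $u$ satisfies (A1), is constant on each shell for almost every energy, and satisfies*

$$\int u\,(b\phi+\ell\phi')\,d\nu=0\qquad\text{for all }\phi .\tag{A3}$$

*Then $u=\prod_{E_0\le E<\mathcal E}W(E)/W(E+)$ wherever $x\in c(\mathcal E)$.*

*Proof.* We have $u=U(\mathcal E)\,1\{x\in c(\mathcal E)\}$, with $U=1$ below $E_0$. Let $b_x(E)$ and $\ell_x(E)$ be the densities in energy of $b\,\nu_x$ and $\ell\,\nu_x$. Both vanish for $E<h(x)$, so (A2) gives $\ell_x(E)=\int_{-\infty}^Eb_x$. Therefore $\int_{c(E)}\ell_x(E)\,dx=W(E)$.

Put $\Omega(E)=\int_{c(E)}b_x(E)\,dx$. Then (A3) says that $(UW)'=U\Omega$ as distributions, so $UW$ has an absolutely continuous version. Between critical values $W$ is absolutely continuous with $W'=\Omega$, so $U$ is constant there. At a critical value, continuity of $UW$ gives $U(E+)W(E+)=U(E-)W(E)$. ∎

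### Proof of the Deterministic Capture Theorem

Here $\nu$ is Liouville measure. Let $X$ be the Hamiltonian vector field, $V=f\cdot\partial_p$, and $\ell=-V\mathcal E$. Then

$$\operatorname{div}(\phi V)=-(b\phi+\ell\phi'),\qquad \operatorname{div}(\phi X)=0 ,$$

and (A2) is Gauss's theorem in momentum space.

The function $u_\varepsilon$ is the indicator of a set invariant under the damped flow, so $(X+\varepsilon V)u_\varepsilon=0$ as a distribution. In the limit $Xu=0$, and ergodicity makes $u$ constant on shells. Testing the equation for $u_\varepsilon$ against $\phi(\mathcal E)$ gives (A3) for $u_\varepsilon$, hence for $u$. Lemma 1 applies. ∎

### Proof of the Phase Volume Theorem

Observe the die as it leaves the table, and ignore its horizontal position. On these states $(R,p,L)$, with $w_3>0$, take the flux of Liouville measure,

$$d\nu=w_3\,dR\,dp\,dL .$$

Let $T$ be a free flight followed by the elastic reflection $v\to-v$. As for any billiard, $T$ is defined and invertible almost everywhere and preserves $\nu$. It also preserves $\mathcal E$ and the horizontal part of $p$. Tracing the first flight backward to the table converts the density of the throw into a density with respect to $\nu$.

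In six velocity coordinates orthonormal for the kinetic energy, $dp\,dL$ is a constant multiple of Lebesgue measure. We may take $v$ as one coordinate and the components of $\sigma$ as two more. Since $w_3=v\sqrt{G_{33}}$, integration over the half-ball $\{\mathcal E<E,\ v>0\}$ gives a constant times $(E-h)^{7/2}\sqrt{G_{33}}$. This is the integrand of (2).

Let $D(v,\sigma)=(\gamma v,\gamma'\sigma)$, and put $S_\eta=(1-\eta)\,\mathrm{Id}+\eta S$ and $\bar u_\varepsilon=S_\eta u_\varepsilon$. Conditioning on the next impact gives

$$u_\varepsilon=\bar u_\varepsilon\circ D\circ T .\tag{A4}$$

The map $D$ contracts $\nu$ by the constant factor $(\gamma\gamma')^2=(1+\varepsilon)^{-1}$. Also $\mathcal E\circ D^{-1}=\mathcal E+\varepsilon\ell_\varepsilon$, where along a subsequence

$$\ell_\varepsilon\to\ell=\tfrac12\big(\kappa v^2+(1-\kappa)\|\sigma\|^2\big),\qquad0\le\kappa\le1 .$$

Integration by parts against $v\,dv\,d\sigma$ verifies (A2). By a change of variables, uniformly for $|g|\le1$,

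$$\int\phi\,(g\circ D\circ T)\,d\nu=\int\phi g\,d\nu+\varepsilon\int(\phi+\ell\phi')g\,d\nu+o(\varepsilon).\tag{A5}$$

First take $g=\bar u_\varepsilon^2$ and $\phi\ge0$. Since $S_\eta$ preserves $\nu$ and $\mathcal E$, (A4) and (A5) give

$$\int\phi\,\big[S_\eta(u_\varepsilon^2)-(S_\eta u_\varepsilon)^2\big]d\nu=O(\varepsilon).$$

The variance under a mixture is at least the mixture of the variances. Thus

$$\int\phi\,\big[S(u_\varepsilon^2)-(Su_\varepsilon)^2\big]d\nu=O(\varepsilon/\eta)\to0 .$$

The left side is a bounded nonnegative quadratic form on $L^2(\phi\nu)$, hence weakly lower semicontinuous. It therefore vanishes at $u$. By the positivity assumption on $S$, the function $u$ is locally constant, and so constant, on almost every hemisphere.

It follows that $Su=u$, and that $\bar u_\varepsilon$ and $\bar u_\varepsilon\circ D$ both converge weakly to $u$. So (A4) gives $u=u\circ T$.

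Next take $g=\bar u_\varepsilon$ in (A5). The left side and the first term on the right both equal $\int\phi u_\varepsilon\,d\nu$. Dividing the remainder by $\varepsilon$ yields (A3) in the limit. The theorem now follows from Lemma 1 and the next lemma. ∎

### Ergodicity of the elastic die

A deflection disturbs only two of the six velocity coordinates. We must show that this is enough.

**Lemma 2.** *For a die as in the theorem, a bounded $T$-invariant function that is constant on hemispheres is constant on each shell, for almost every energy.*

*Proof.* Fix a typical energy $E$ and a well $c$, which we identify with a connected open subset of $SO(3)$. On the shell the function has the form $F(R,M)$, and it has equal values at the two ends of almost every flight. The speed $s=\|w\|>0$ is a smooth function of $(R,M)$.

Let $\rho$ be the symmetric operator on the horizontal plane whose eigenvalues are the principal radii of curvature at the lowest point. In free flight,

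$$\dot R=\omega\times R,\qquad\dot M=p\times\dot r+r\times e_3,\qquad\dot r=\omega\times r+\rho(\omega\times e_3).\tag{A6}$$

The last formula holds because, in the die's frame, the lowest point is the gradient of the support function, whose Hessian is $\rho$. The gap $y$ between die and table satisfies $\dot y=w_3$ and $\ddot y=Q(R,\omega)-1$, where $Q$ is a quadratic form in $\omega$.

Call a state of energy $E$ *gliding* if $y=0$, $w$ is horizontal and nonzero, and $Q<1$. Let $\mathcal G$ be the open set of pairs $(R,M)$, with $R\in c$, that belong to some gliding state. Steps 1–4 show that $F$ is constant on $\mathcal G$, and Step 5 extends this to the shell.

*Step 1: short hops.* Choose an analytic, positively oriented, $\|\cdot\|$-orthonormal horizontal frame $\sigma_1(R),\sigma_2(R)$, and write

$$w=s\big[\cos\psi\,(\sigma_1\cos\varphi+\sigma_2\sin\varphi)+n\sin\psi\big].$$

Near a gliding state, apply the implicit function theorem to $y(t)/t$. It shows that the flight time is smooth up to $\psi=0$, with

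$$\tau=2w_3/(1-Q)+O(\psi^2).$$

For fixed $(\varphi,\psi)$ the flight is therefore a local diffeomorphism of $(R,M)$, equal to the identity at $\psi=0$. It preserves $F$ for almost all $(\varphi,\psi)$ with $\psi>0$ small, and hence for all of them, by continuity in $L^1_{\rm loc}$. Differentiating at $\psi=0$ gives

$$Y_\varphi F=0\tag{A7}$$

as a distribution near every gliding state. Here $Y_\varphi$ is the vector field $(\dot R,\dot M)$ of (A6) at $\psi=0$.

We shall twice use a device familiar in kinetic theory. Spherical harmonics remain linearly independent on any open piece of a sphere. So if a finite expansion in harmonics, with vector fields as coefficients, annihilates $F$ on such a piece, then each coefficient annihilates $F$.

*Step 2: two directions of $M$.* A gliding velocity is the rolling velocity ($w=0$) with the same $M$, plus the effect of the impulse $J=G^{-1}w$. This impulse lies in the plane $\Pi=\{J:J\cdot Ge_3=0\}$. Let $\Lambda J$ be the value of $\dot r$ for $\omega=I^{-1}(r\times J)$, and put

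$$\zeta=G^{-1}(\sigma_1+i\sigma_2),\qquad Z_1+iZ_2=\zeta\times\Lambda\zeta .$$

The field $Y_\varphi$ is a trigonometric polynomial of degree two in $\varphi$. Its second harmonic is

$$\tfrac12s^2(Z_1\cos2\varphi+Z_2\sin2\varphi)\cdot\partial_M .$$

Hence $Z_1\cdot\partial_MF=Z_2\cdot\partial_MF=0$ on $\mathcal G$.

The vector $B=Z_1\times Z_2$ is an analytic function of $R$ alone. It does not depend on the oriented frame chosen, so it rotates with the die about the vertical. We claim that it is not identically zero.

Suppose $B=0$ at some $R$. Then $\zeta\times\Lambda\zeta$ is either zero, or a complex multiple of a real vector orthogonal to both $\zeta$ and $\Lambda\zeta$. In either case $\Lambda\Pi\subset\Pi$. On the other hand, for $J\in\Pi$ the vector

$$(1+\Lambda)J=GJ+\rho(\omega\times e_3)$$

is horizontal. So if $1+\Lambda$ is injective on $\Pi$, then $\Pi$ must be the horizontal plane. In that case $Ge_3-e_3$ is vertical and, by (1), orthogonal to $r$. It is therefore zero, which forces $r\times e_3=0$. Thus $R$ is a critical point of $h$.

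Now consider a maximum of $h$. There $r=-he_3$ and $\rho\le h$. The plane $\Pi$ is horizontal, and on it

$$1+\Lambda=1+h(h-\rho)\Gamma,\qquad\Gamma J=\big(I^{-1}(e_3\times J)\big)\times e_3 .$$

Since $\Gamma$ is positive definite, the eigenvalues of this operator are at least 1. So $1+\Lambda$ is injective on $\Pi$ near the maximum. As $h$ is analytic and not constant, there are noncritical points nearby, and at these $B\ne0$. This proves the claim.

Consequently $B\neq0$ on an open set of orientations of full measure. Over this set, $F$ is locally on $\mathcal G$ a function $F_1(R,j)$, where $j=B\cdot M$.

*Step 3: the third direction.* At fixed $R$, the velocities $\xi$ with $w_3=0$ form a five-dimensional Euclidean space, normed by the kinetic energy. As coordinates we may use $\omega$ and the horizontal part of $p$. With $A=r\times B$,

$$j=B\cdot L+A\cdot p,\qquad\frac{dj}{dt}=q(\xi)-A_3,\qquad q(\xi)=\dot B\cdot L+\dot A\cdot p .$$

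Here $\dot A$ and $\dot B$ are linear in $\omega$, so $q$ is a quadratic form.

For given $(R,j)$, the velocities of energy $E$ form a three-sphere. Parametrize it by unit vectors $\theta$ of the hyperplane $\{j=0\}$, using a smooth orthonormal frame. In the coordinates $(R,j,\theta)$, equation (A7) reads

$$\Big(\dot R\cdot\partial_R+\frac{dj}{dt}\,\partial_j\Big)F_1=0$$

for an open set of $\theta$. Only $q$ contributes harmonics of degree two. Therefore $\partial_jF_1=0$, except over orientations at which

$$q\ \text{is a multiple of}\ |\xi|^2\ \text{on}\ \{j=0\}.\tag{A8}$$

This is an analytic condition on $R$ in $\{B\ne0\}$. Either it holds only on a null set, or it holds on an open set. We show that in the second case the die is a ball.

A horizontal translation perpendicular to $A$ has $j=q=0$, so the multiple in (A8) is zero. Suppose $A$ had a nonzero horizontal part. Take $\omega=e_3$, for which $\dot A=e_3\times A$, and choose a horizontal $p$ making $j=0$. Adding $e_3\times A$ to $p$ keeps $j=0$ but changes $q$ by $|e_3\times A|^2$, a contradiction.

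So $A$ is vertical, and being orthogonal to $r$ it vanishes. Thus $B$ is parallel to $r$ on the open set, and (A8) becomes

$$L\cdot\dot r=0\quad\text{whenever}\quad L\cdot r=0 .$$

By analyticity this holds for all $R$. It says that free rotation preserves the hypersurface $L\cdot r=0$.

For almost every direction of $L$ in the body, the closure of a free orbit contains all rotations of the initial orientation about $L$. This is immediate for isotropic $I$. Otherwise it follows from the classical description of the free top (Landau and Lifshitz, 1976, §§33, 37). The vector $L$ moves periodically in the body, and in each period the body turns about $L$ through an angle that is analytic on each family of periodic orbits. The precession rate is at least $|L|/I_{\max}$, and the period diverges at the separatrix (at the equator, for a symmetric top). So the angle is nonconstant, and is almost always an irrational multiple of $2\pi$.

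For such $L$, the relation $L\cdot r=0$ therefore persists under rotation about $L$. Putting $\omega=L$ in the formula for $\dot r$, we obtain

$$L\cdot\rho(L\times e_3)=0 .$$

By continuity this holds for all $R$ and all $L\perp r$. The horizontal part of such an $L$ is arbitrary, so $\rho$ is a scalar. Every point of the surface is then umbilic, and the die is a ball, contrary to hypothesis.

*Step 4: constancy on $\mathcal G$.* We now know that, over an open set of orientations of full measure, $F$ is locally independent of $M$ on $\mathcal G$.

For each $R\in c$ the gliding velocities form a nonempty connected set. Indeed, on the four-sphere of velocities of energy $E$ with $w_3=0$, we can shrink $\omega$ to zero while putting the energy released into horizontal translation. This preserves $Q<1$ and ends on the circle $\omega=0$. Removing the set $w=0$, of codimension two, does not disconnect the result.

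Hence $F=F_0(R)$ on $\mathcal G$. The gliding values of $\omega$ fill a neighborhood of zero, so (A7) shows that all first derivatives of $F_0$ vanish on $c$. Thus $F_0$ is a constant.

*Step 5: the rest of the shell.* Suppose the set $\mathcal X$ of states in the shell with $F\ne F_0$ has positive measure. It is $T$-invariant and a union of hemispheres, and its pairs $(R,M)$ lie outside $\mathcal G$. Let $p^*$ be the essential supremum of $p_1$ on $\mathcal X$. For small $k>0$ put

$$\mathcal X_k=\mathcal X\cap\{p_1>p^*-k^4\}.$$

This set has positive measure and is $T$-invariant, since $T$ preserves $p_1$. Below, $C$ denotes constants independent of $k$.

On a hemisphere, $p_1$ equals a constant plus $e_1\cdot G^{-1}w$. Its supremum is reached at the horizontal boundary point $w^*=se_1/\|e_1\|$, and is at most $p^*$ for almost every hemisphere in $\mathcal X$. So on $\mathcal X_k$,

$$\|w-w^*\|^2=\frac{2s}{\|e_1\|}\,e_1\cdot G^{-1}(w^*-w)\le Ck^4 .$$

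The state with velocity $w^*$ is not gliding, so it has $Q\ge1$. Therefore $w_3\le Ck^2$ and $\ddot y\ge-Ck^2$ at departure. The third derivative of $y$ is bounded at energy $E$, so

$$0=y(\tau)\ge w_3\tau-Ck^2\tau^2-C\tau^3 .$$

For $\tau\le k$ this gives $w_3\le Ck\tau$. For $\tau>k$ the same bound follows from $w_3\le Ck^2$.

These impacts are too weak to support the die's weight. The vertical momentum satisfies

$$p_3\circ T-p_3=-\tau+(2w_3/G_{33})\circ T .$$

Integrate over $\mathcal X_k$ with the finite invariant measure of the shell. Since $G_{33}\ge1$,

$$0<\int\tau\le2\int w_3\le Ck\int\tau<\infty ,$$

which is impossible for small $k$. ∎

### Proof of the Corollary

The function $h_0$ is symmetric and strictly concave in $(x_1^2,x_2^2,x_3^2)$. On the sphere it has six minima, twelve saddles at a common height $E_*$, and eight maxima, all nondegenerate. So for small $\delta$ the perturbed die has exactly six stable positions.

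Divide the sphere into six cells $\Sigma_i$ according to the largest $|x_j|$ and its sign, with $\Sigma_i$ containing $-n_i$. On the cell boundaries $h_0\ge E_*$. Each nonempty set $\Sigma_i\cap\{h_0<E\}$ is connected, and their union is connected for $E>E_*$. Let $V_i(E)$ be the integral (2) taken over $\Sigma_i\cap\{h<E\}$, and let $W_i(E)$ be the volume of the well containing $-n_i$.

Enlarge $\delta$ by a constant factor so that $|h-h_0|\le\delta$, and put $E_\pm=E_*\pm2\delta$. At $E_-$ the six wells are separate, and at $E_+$ they have merged. For $E$ between these levels, each connected set $\Sigma_i\cap\{h_0<E_*-3\delta\}$ lies in a single well. On the rest of $\{h<E\}$ we have $E-h\le6\delta$.

Thus $W_i$ is a sum of some of the $V_j$, with error $O(\delta^{7/2})$, and $W_i'$ is the corresponding sum of derivatives, with error $O(\delta^{5/2})$. By the symmetry of $h_0$, all the ratios $W_i'/W_i$ and $V_i'/V_i$ equal a common constant plus $O(\delta)$ on $[E_-,E_+]$. This interval has length $4\delta$, so (5) gives

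$$\log\frac{P_i}{P_j}=\log\frac{V_i(E_-)}{V_j(E_-)}+O(\delta^2)=\log\frac{V_i(E_*)}{V_j(E_*)}+O(\delta^2).$$

The function $\log V_i(E_*)$ is twice continuously differentiable in $d$ and the $\alpha_j$. By cubic symmetry its linear part is a combination of $d\cdot n_i$, $\alpha_{j(i)}$ and $\sum_j\alpha_j$, with coefficients independent of $i$. The last term is absorbed in $Z$, which proves (8).

Finally, differentiate (2) under the integral and let $a\to0$, using dominated convergence. The result is the same as for the box with $h=\sum(1+\alpha_j)|x_j|-d\cdot x$ and moments $I_1=\frac13[(1+\alpha_2)^2+(1+\alpha_3)^2]$, and cyclically. For the unperturbed box $G_{33}=(11-3h^2)/2$, and in the positive octant the derivatives at $t=0$ are

$$\frac{\partial(h,G_{33})}{\partial t}=\begin{cases}\big(-x_3,\ 3(hx_3-1)\big),&d=(0,0,t),\\[2pt]\big(x_3-x_1,\ \tfrac92(x_1^2-x_3^2)\big),&(\alpha_j)=(-t,0,t).\end{cases}$$

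These give (9). ∎
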